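\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\db}{\bar\partial}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{On the spectral norm distance from a random matrix polynomial to matrix polynomials with prescribed eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P(\lambda)$ be an $n\times n$ matrix polynomial of fixed degree $m$, whose coefficients are fixed positive multiples of independent matrices with i.i.d.\ complex entries of variance $1/n$. The entries may be discrete. We assume that their moments are finite and agree with those of a complex Gaussian up to order three. Prescribing one eigenvalue then typically requires a perturbation of spectral norm of order $1/n$. We prove that for every $\varepsilon>0$, with probability tending to one, perturbations of norm $n^{-1+\varepsilon}$ suffice to prescribe all $mn$ eigenvalues arbitrarily, or to make $P(\lambda)$ singular. If only the constant coefficient is perturbed, the same norm suffices for any $n^{1-\varepsilon}$ eigenvalues in a fixed disc. The exponent $-1$ is optimal. The singular polynomial and the constant perturbation are constructed explicitly from one regularized linear system with a random right-hand side.
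\end{abstract}

\section{Introduction}

The spectral norm distance from an $n\times n$ matrix $A$ to the matrices with a given eigenvalue $\mu$ is the least singular value $s_n(A-\mu I)$. The problem is much harder when several eigenvalues are prescribed at once. Malyshev \cite{mal} solved it for a double eigenvalue, and Gracia \cite{gra} and Lippert \cite{lip2} treated two distinct eigenvalues. For $k$ eigenvalues, singular value lower bounds were derived in \cite{kmnt,lipk,men}. They are attained if an optimal singular value is simple and the $k$ blocks of its singular vector are linearly independent.

For matrix polynomials, Papathanasiou and Psarrakos \cite{pp} bounded a weighted distance to a multiple eigenvalue. Karow and Mengi \cite{km} characterized the distance to $k$ specified eigenvalues under the two qualifications above. Kokabifar, Loghmani, Psarrakos and Karbassi \cite{klpk} introduced the weighted distance $D_w(P,\Sigma)$ from $P(\lambda)$ to the polynomials whose spectra contain a set $\Sigma$ of $k\le n$ points. Their upper bound uses the pseudoinverse of an $n\times k$ matrix, whose full rank they assume and observe in experiments. The extreme case of the problem is the distance to the singular polynomials, whose spectrum is all of $\C$. It was studied for pencils by Byers, He and Mehrmann \cite{bhm}, and numerical methods are given in \cite{dnn,ghl,gg}; see also the survey \cite{np}. For random matrix polynomials, the eigenvalue condition numbers and the limiting spectrum were studied in \cite{ab,bn}.

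These works do not say how the distance grows with the number of prescribed eigenvalues. In this paper we show that, for a typical large polynomial, it hardly grows at all. We fix the degree $m$ and take independent coefficients with i.i.d.\ complex entries, scaled to have norms of order one. The entries have finite moments, which are those of a complex Gaussian up to order three. For fixed positive weights and any nonempty set $\Sigma$ chosen independently of $P$, we prove that
\[
 n^{-1-\varepsilon}\le D_w(P,\Sigma)\le n^{-1+\varepsilon}
\]
with probability tending to one. The upper bound holds for all $\Sigma$ simultaneously. It is achieved by a singular polynomial, and also by regular polynomials with any prescribed list of $mn$ eigenvalues. If some weights vanish, the same bounds hold for sets of at most $n^{1-\varepsilon}$ points in a fixed disc, and the constant coefficient alone is perturbed. The precise statement is Theorem \ref{main}. We know of no earlier determination of the typical size of these spectral norm distances, even for Gaussian pencils.

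As in \cite{klpk,lipk}, the perturbation is a small residual multiplied by the pseudoinverse of a matrix $V$. Our $V$ is the coefficient matrix of an approximate polynomial null vector of degree close to $n$. The main task is to prove that it is well conditioned. H\"ormander's estimate for the $\db$ equation \cite{dem,hor} reduces this to properties of the matrices $P(z)$. The key property is that their small singular directions cover $\C^n$ almost evenly as $z$ varies. We prove it for Gaussian entries by the method of characteristics (see \cite{cex,sw}), and transfer it to other entries by the interpolation of Knowles and Yin \cite{ky}.

Section 2 contains definitions and two tools. In Section 3 we construct the perturbations and estimate them for any polynomial that satisfies three deterministic conditions. These conditions are verified for random polynomials in Section 4. The bounds for $D_w(P,\Sigma)$ follow in Section 5, and Section 6 gives two examples.

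\section{Preliminaries}

Fix an integer $m\ge1$ and positive numbers $a_0,\dots,a_m$, and write
\begin{equation}\label{P}
 P(\lambda)=\sum_{j=0}^m A_j\lambda^j,\qquad A_j=a_jW_j\in\C^{n\times n}.
\end{equation}
The \emph{spectrum} $\sigma(P)$ is the set of zeros of $\det P(\lambda)$. The polynomial is \emph{singular} if $\sigma(P)=\C$, and \emph{regular} otherwise. We denote the spectral, Frobenius and Schatten norms by $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$, the semidefinite order by $\preceq$, and $n^{-1}\tr$ by $\tau$. The positive constants $c,C$ may change from line to line. In Sections 2 and 3 they depend only on $m$ and the $a_j$, unless we say otherwise.

\begin{definition}[\cite{klpk}]
Let $w_0>0$ and $w_1,\dots,w_m\ge0$ be weights. For $\Sigma\subseteq\C$, the distance $D_w(P,\Sigma)$ is the infimum of all $t\ge0$ for which there is a polynomial $\Delta(\lambda)=\sum_{j=0}^m\Delta_j\lambda^j$ with $\|\Delta_j\|\le tw_j$ for all $j$ and $\Sigma\subseteq\sigma(P+\Delta)$.
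\end{definition}

\begin{definition}\label{model}
A complex random variable $\xi$ is \emph{admissible} if all its moments are finite, $\E|\xi|^2=1$, and $\E\xi=\E\xi^2=\E\xi^3=\E(\xi|\xi|^2)=0$. We call (\ref{P}) a \emph{random polynomial} if the entries of $W_0,\dots,W_m$ are independent copies of $\xi/\sqrt n$, for a fixed admissible $\xi$.
\end{definition}

For example, $\xi=(x+\ii y)/\sqrt2$ is admissible if $x,y$ are independent symmetric real variables with unit variance and finite moments.

Put $\partial=\partial/\partial z$ and $\db=\partial/\partial\bar z$. Let $\nu$ be the probability measure on $\C$ with density $\pi^{-1}(1+|z|^2)^{-2}$, and let $d\nu_d=(1+|z|^2)^{-d}d\nu$.

\begin{definition}
For $e\in\C^{m+1}$ let $W(e)=\sum_je_jW_j$. Put $b(z)=(a_jz^j)_{j=0}^m$, $K(z)=\|b(z)\|^2$ and $e(z)=b(z)/\|b(z)\|$. Define
\[
 X(z)=K^{-1/2}P(z)=W(e(z)),\qquad
 \dot X(z)=(1+|z|^2)K^{-1/2}\bigl(P'(z)-P(z)\,\partial\log K\bigr),
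\]
and, for $s>0$, $h_s=X^*X+s^2I$ and $\tilde h_s=XX^*+s^2I$.
\end{definition}

We have $\dot X(z)=W(\dot e(z))$, where $\dot e$ is the component of $(1+|z|^2)b'/\|b\|$ orthogonal to $b$. Since $b\wedge b'$ has degree at most $2m-2$,
\begin{equation}\label{edot}
 \dot e(z)\perp e(z),\qquad \|\dot e(z)\|\le C .
\end{equation}
For unit vectors $e,e'$ let $\theta(e,e')=1-|e^*e'|^2=\|e\wedge e'\|^2$. Put $\chi=|z-z'|^2/((1+|z|^2)(1+|z'|^2))$. If $a_j^2=\binom mj$, then $\theta(e(z),e(z'))=1-(1-\chi)^m\ge\chi$. Other values of the $a_j$ change $\theta$ by a bounded factor. For fixed $z$, the variable $\chi$ is uniform on $[0,1]$ under $\nu$. Hence
\begin{equation}\label{schur}
 \int\frac{d\nu(z')}{s+\theta(e(z),e(z'))}\le C\log(1+1/s).
\end{equation}

Our first tool is the one-variable case of the H\"ormander--Demailly estimate \cite{dem,hor}. We include its short proof, and write $|x|_h^2=x^*hx$.

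\begin{lemma}\label{hor}
Let $d\ge1$, and let $h(z)$ be a smooth positive definite matrix function on $\C$ such that
\begin{equation}\label{curv}
 (\db h)h^{-1}(\partial h)-\partial\db h\succeq-\tfrac d2(1+|z|^2)^{-2}h .
\end{equation}
For every smooth vector function $f$ for which the right side below is finite, the equation $\db u=f$ has a distributional solution with
\[
 \int|u|_h^2\,d\nu_d\le\frac2d\int(1+|z|^2)^2|f|_h^2\,d\nu_d .
\]
\end{lemma}

\begin{proof}
Let $g=(1+|z|^2)^{-d-2}h$. In $L^2(g)$ the formal adjoint of $\db$ is $\db^*\phi=-g^{-1}\partial(g\phi)$. The commutator $\db\db^*-\db^*\db$ is multiplication by
\[
 -\db(g^{-1}\partial g)=(d+2)(1+|z|^2)^{-2}I+h^{-1}\bigl((\db h)h^{-1}(\partial h)-\partial\db h\bigr).
\]
Thus $\|\db^*\phi\|^2\ge\frac d2\|(1+|z|^2)^{-1}\phi\|^2$ for every test function $\phi$. By the Cauchy--Schwarz inequality, the functional $\db^*\phi\mapsto\langle f,\phi\rangle$ is well defined and has norm at most $(2/d)^{1/2}\|(1+|z|^2)f\|$. The Riesz representation theorem gives $u$.
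\end{proof}

Our second tool concerns Gaussian matrices. Let the $\zeta_b$ be independent standard complex Gaussians and let the $B_b$ be $d_1\times d_2$ matrices. Put $\varsigma=\max\{\|\sum B_bB_b^*\|,\|\sum B_b^*B_b\|\}$. By \cite[Theorem 4.1.1]{tro},
\begin{equation}\label{series}
 \mathbb P\Bigl(\Bigl\|\sum\zeta_bB_b\Bigr\|\ge t\Bigr)\le(d_1+d_2)\exp(-t^2/2\varsigma),\qquad
 \E\Bigl\|\sum\zeta_bB_b\Bigr\|^2\le C\varsigma\log(d_1+d_2),
\end{equation}
the second inequality being a consequence of the first. The next lemma is an elementary relative of the covariance estimates in \cite{bbh}.

\begin{lemma}\label{gram}
Let $V=\sum_b\zeta_bV_b$ have $n\ge2$ rows and at most $n$ columns, with at most $n^2$ terms in the sum. Suppose that $\E VV^*\preceq\alpha I$ and $\E V^*V\preceq\beta I$ with $\alpha\le\beta$, and that $\|\sum x_bV_b\|_F\le\|x\|$ for all $x$. Then
\[
 \E\|V^*V-\E V^*V\|\le C\sqrt{\alpha\beta+1}\,\log n .
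\]
\end{lemma}

\begin{proof}
Let $V'$ be an independent copy of $V$. The matrices $(V\pm V')/\sqrt2$ are again independent copies. Jensen's inequality therefore bounds the left side by $\E\|V^*V-V'^*V'\|\le2\E\|V^*V'\|$. Conditioning on $V$ and using (\ref{series}), we get
\[
 \E\|V^*V'\|^2\le C\log n\,\bigl(\alpha\E\|V\|^2+\E\|\mathcal V\|^2\bigr),
\]
where $\mathcal V$ is the block column $(V^*V_b)_b$. Also $\E\|V\|^2\le C\beta\log n$.

Write $\mathcal V=\sum_{b'}\bar\zeta_{b'}\mathcal V_{b'}$ with $\mathcal V_{b'}=(V_{b'}^*V_b)_b$. Then $\sum\mathcal V_{b'}^*\mathcal V_{b'}\preceq\alpha\beta I$. For a block vector $y=(y_b)$, the $i$th entry of $\mathcal V_{b'}^*y$ is $\tr(V_{b'}Z_i^*)$, where $Z_i=\sum_b(\text{column $i$ of }V_b)\,y_b^*$. The last hypothesis, used first in its adjoint form, gives
\[
 \sum_{b'}\|\mathcal V_{b'}^*y\|^2\le\sum_i\|Z_i\|_F^2
 =\sum_l\Bigl\|\sum_b\overline{(y_b)_l}\,V_b\Bigr\|_F^2\le\|y\|^2 .
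\]
So $\E\|\mathcal V\|^2\le C(\alpha\beta+1)\log n$ by (\ref{series}), and the lemma follows.
\end{proof}

\section{Construction of a perturbation}

In this section $P(\lambda)$ is deterministic. Fix $\eta>0$ and an integer $d\ge1$, and write $h=h_\eta$, $\tilde h=\tilde h_\eta$. Let $\HH_0$ and $\HH_1$ be the spaces of scalar polynomials of degree at most $d$ and $d+m$, with the norms
\[
 \|f\|_0^2=\int|f|^2d\nu_d,\qquad \|g\|_1^2=\int|g|^2K^{-1}d\nu_d .
\]
The entire functions with finite norm $\|\cdot\|_0$ are exactly the elements of $\HH_0$. The monomials are orthogonal in both spaces, and $\|z^i\|_0^{-2}=(d+1)\binom di$. Since $K$ is comparable to $(1+|z|^2)^m$, the number $\|z^i\|_1^{-2}$ is comparable to $(d+m+1)\binom{d+m}i$. The orthonormal monomial bases $(f_i)$ and $(g_i)$ thus satisfy
\begin{equation}\label{berg}
 \sum|f_i|^2=(d+1)(1+|z|^2)^d,\qquad \sum|g_i|^2\le CdK(1+|z|^2)^d .
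\end{equation}
Let $E_j$ be the real matrix of the map $f\mapsto a_jz^jf$ from $\HH_0$ to $\HH_1$. Then $\sum E_j^TE_j=I$. The matrix $S=\sum E_jE_j^T$ is diagonal, and the identity $\sum_j\binom mj\binom d{i-j}=\binom{d+m}i$ gives $S\succeq cI$.

Multiplication by $P$ is the weighted convolution matrix
\[
 L=\sum_jW_j\otimes E_j:\ \C^n\otimes\HH_0\to\C^n\otimes\HH_1 .
\]
Put $T_s=L^*L+s^2I$ and $\tilde T=LL^*+\eta^2I$.

\begin{definition}\label{VR}
Let $\zeta$ be a standard complex Gaussian vector in $\C^n\otimes\HH_0$, and let $v=\eta^2T_\eta^{-1}\zeta$. We denote by $V$ the $n\times(d+1)$ coefficient matrix of $v$ in the basis $(f_i)$. We denote by $R=\sum_jW_jVE_j^T$ the coefficient matrix of $Pv$ in the basis $(g_i)$.
\end{definition}

Suppose that $V$ has full column rank, so that its pseudoinverse satisfies $V^\dagger V=I$. Define
\begin{equation}\label{Delta}
 \Delta_j=-a_jRS^{-1}E_jV^\dagger,\qquad j=0,\dots,m .
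\end{equation}
The coefficient matrix of $(P+\Delta)v$ is $R-RS^{-1}\sum E_jE_j^T=0$. Hence $P+\Delta$ is singular, and $\|\Delta_j\|\le C\|R\|\|V^\dagger\|$. The next lemma turns a singular polynomial into a regular one with any desired spectrum.

\begin{lemma}\label{regular}
Let $Q$ be a singular $n\times n$ polynomial of degree at most $m$, and let $q\ne0$ be a scalar polynomial of degree at most $mn$. Then $Q$ is a limit of polynomials of degree at most $m$ whose determinants are nonzero multiples of $q$ by constants.
\end{lemma}

\begin{proof}
Let $\Pi(\lambda)$ be the companion matrix of $x^n-\lambda$, so that $\Pi^n=\lambda I$. If $\deg f\le mn$, then $f(\Pi)$ has degree at most $m$ in $\lambda$. Moreover $\det f(\Pi)=\prod_{x^n=\lambda}f(x)$ vanishes identically only for $f=0$. Consider the polynomial map $f\mapsto\det(Q+f(\Pi))$ from $\C^{mn+1}$ to itself. Its top homogeneous part has no nontrivial zero, so the map is proper, and therefore open \cite[Section 15.1]{rud}. It sends $0$ to $0$. Thus the image of every neighbourhood of $0$ contains all sufficiently small multiples of $q$.
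\end{proof}

To perturb only the constant coefficient, we reduce the residual modulo the prescribed eigenvalues.

\begin{lemma}\label{reduce}
For every $r_0>0$ there are $c_1,C_1>0$, depending on $r_0$, $m$ and the $a_j$, with the following property. Let $q$ be monic of degree $k\le c_1d$, with all its zeros in $|z|\le r_0$. Then there is a linear map $F_q:\HH_1\to\HH_0$ such that $\|F_q\|\le C_1$ and $q$ divides $g-F_qg$ for every $g\in\HH_1$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the convolution of $\log|q|^2$ with a fixed smooth radial probability density supported in the unit disc. Then $\varphi\ge\log|q|^2$, with equality for $|z|\ge r_0+1$. Also $\partial\db\varphi\le Ck$, and $\partial\db\varphi=0$ for $|z|\ge r_0+1$. Hence the scalar function $\exp\varphi$ satisfies (\ref{curv}) if $c_1$ is small.

Take a smooth cutoff $\psi$ equal to $1$ for $|z|\le r_0+1$ and to $0$ for $|z|\ge r_0+2$. Lemma \ref{hor} gives a solution of $\db u=g\,\db\psi/q$ with $\int|qu|^2d\nu_d\le C\|g\|_1^2$, where $C$ depends on $r_0$. The function $f=\psi g-qu$ is entire and $\|f\|_0\le C_1\|g\|_1$, so $f\in\HH_0$. Near the zeros of $q$ we have $g-f=qu$ with $u$ holomorphic, so $q$ divides $g-f$. Let $F_qg$ be the element of least norm in $\HH_0$ that is congruent to $g$ modulo $q$. It depends linearly on $g$.
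\end{proof}

Identifying $F_q$ with its matrix, define
\begin{equation}\label{Delta0}
 \Delta_q=-RF_q^TV^\dagger .
\end{equation}
Then $\|\Delta_q\|\le C_1\|R\|\|V^\dagger\|$, and every entry of $(P+\Delta_q)v$ is divisible by $q$. Multiplication by the adjugate shows that the same holds for $\det(P+\Delta_q)\,v$. Since $V$ has full column rank, $v(z)$ never vanishes. Hence $q$ divides $\det(P+\Delta_q)$.

It remains to estimate $\|R\|\|V^\dagger\|$. We use three conditions, the first two of which are required for all $z\in\C$:
\begin{gather}
 \eta\,\tau(h^{-1})\ge\tfrac34,\qquad s\,\tau(h_s^{-1})\le2\quad\text{for }s\in\{\eta,8\eta\},\label{H1}\\
 \|\tilde h^{-1/4}\dot Xh^{-1/4}\|^2\le\kappa,\label{H2}\\
 \int\eta h^{-1}d\nu\preceq\Lambda I,\qquad\int\eta\tilde h^{-1}d\nu\preceq\Lambda I.\label{H3}
\end{gather}
Roughly speaking, $X(z)$ has about $n\eta$ singular values below $\eta$, its derivative couples the corresponding singular vectors only weakly, and no direction in $\C^n$ is favoured by these vectors as $z$ varies.

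For an operator on $\C^n\otimes\HH_i$, let $\tr_1$ denote the partial trace over $\C^n$, and $\tr_2$ the partial trace over $\HH_i$.

\begin{lemma}\label{compare}
Suppose that (\ref{H2}) holds and $d\ge6\kappa$. Then:
\begin{description}
\item[(a)] $\langle g,T_s^{-1}g\rangle\le\int g^*h_s^{-1}g\,d\nu_d$ for all $g\in\C^n\otimes\HH_0$ and $s>0$.
\item[(b)] $\tr_1T_\eta^{-1}\succeq\frac23\bigl(\inf_z\tr h^{-1}\bigr)I$.
\item[(c)] $\langle g,\tilde T^{-1}g\rangle\le2\int g^*\tilde h^{-1}g\,K^{-1}d\nu_d$ for all $g\in\C^n\otimes\HH_1$.
\end{description}
\end{lemma}

\begin{proof}
Condition (\ref{H2}) and H\"older's inequality for Schatten norms give
\begin{equation}\label{two}
 \eta^2\|\tilde h^{-1/2}\dot Xh^{-1/2}\|^2\le\kappa,\qquad
 \|\tilde h^{-1/2}\dot Xh^{-1/2}\|_F^2\le\kappa\tr h^{-1}.
\end{equation}
Differentiating $h=P^*P/K+\eta^2I$, we find
\[
 \partial h=\frac{X^*\dot X}{1+|z|^2},\qquad
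 \partial\db h=\frac{\dot X^*\dot X}{(1+|z|^2)^2}-X^*X\,\partial\db\log K .
\]
Now $\log K$ is subharmonic and $I-Xh^{-1}X^*=\eta^2\tilde h^{-1}$. So the left side of (\ref{curv}) is at least $-(1+|z|^2)^{-2}\eta^2\dot X^*\tilde h^{-1}\dot X$, and (\ref{curv}) follows from (\ref{two}). Apply Lemma \ref{hor} to $\db f$. For every smooth $f\in L^2(\nu_d)$ we obtain
\begin{equation}\label{approx}
 \min_{y\in\C^n\otimes\HH_0}\int|y-f|_h^2\,d\nu_d\le\frac2d\int(1+|z|^2)^2|\db f|_h^2\,d\nu_d .
\end{equation}

Since $\langle y,T_sy\rangle=\int|y|_{h_s}^2d\nu_d$, completing the square gives
\[
 \langle g,T_s^{-1}g\rangle=\max_y\bigl(2\operatorname{Re}\langle g,y\rangle-\langle y,T_sy\rangle\bigr)
 =\int g^*h_s^{-1}g\,d\nu_d-\min_y\int|y-h_s^{-1}g|_{h_s}^2d\nu_d .
\]
This proves (a). For $s=\eta$, (\ref{approx}) bounds the minimum by
\[
 \frac2d\int\|h^{-1/2}\dot X^*Xh^{-1}g\|^2d\nu_d .
\]
Take $g=x\otimes f$ with $f\in\HH_0$, and sum over an orthonormal basis of vectors $x$. The matrix $Xh^{-1}$ is $\tilde h^{-1/2}$ times a contraction. So (\ref{two}) yields
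\[
 \langle f,(\tr_1T_\eta^{-1})f\rangle\ge(1-2\kappa/d)\int|f|^2\tr h^{-1}\,d\nu_d,
\]
which proves (b).

For (c), put $\hat g=K^{-1/2}g$ and $f=h^{-1}X^*\hat g$. Then
\begin{align*}
 \eta^2\langle g,\tilde T^{-1}g\rangle
 &=\min_y\int\bigl(\eta^2\|y\|^2+\|\hat g-Xy\|^2\bigr)d\nu_d\\
 &=\eta^2\int\hat g^*\tilde h^{-1}\hat g\,d\nu_d+\min_y\int|y-f|_h^2\,d\nu_d .
\end{align*}
Applying $\db$ to $hf=P^*g/K$ gives
\[
 (1+|z|^2)\,h\,\db f=\dot X^*(\hat g-Xf)=\eta^2\dot X^*\tilde h^{-1}\hat g .
\]
By (\ref{two}) and (\ref{approx}), the last minimum is at most $(2\kappa/d)\eta^2\int\hat g^*\tilde h^{-1}\hat g\,d\nu_d$.
\end{proof}

\begin{theorem}\label{det}
There is a constant $c_0>0$, depending only on $m$ and the $a_j$, with the following property. Suppose that $n\ge3$, that $P(\lambda)$ satisfies (\ref{H1})--(\ref{H3}), and that
\[
 d\ge6\kappa,\qquad d\Lambda\log^2n\le c_0n,\qquad \log n\le c_0n\eta .
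\]
Then, with probability at least $1/2$ over $\zeta$, the matrix $V$ has full column rank and
\[
 \|R\|\,\|V^\dagger\|\le C\eta\sqrt{\log n}.
\]
\end{theorem}

\begin{proof}
Taking traces in (\ref{H3}) shows that $\Lambda\ge3/4$, so $d<n$. The covariance of $v$ is $\mathcal C=\eta^4T_\eta^{-2}\preceq\eta^2T_\eta^{-1}\preceq I$. By Lemma \ref{compare}(a) and (\ref{berg}),
\[
 \E VV^*=\tr_2\mathcal C\preceq(d+1)\eta\Lambda I,\qquad
 \E V^*V=(\tr_1\mathcal C)^T\preceq2n\eta I .
\]
For a lower bound we use $T_\eta^{-1}-T_{8\eta}^{-1}\preceq64\eta^2T_\eta^{-2}$. Parts (a) and (b) of Lemma \ref{compare} give
\[
 \tr_1\mathcal C\succeq\frac{\eta^2}{64}\Bigl(\frac n{2\eta}-\frac n{4\eta}\Bigr)I=\frac{n\eta}{256}I .
\]
Lemma \ref{gram} now shows that
\[
 \E\|V^*V-\E V^*V\|\le C(\sqrt{c_0}\,n\eta+\log n)\le n\eta/2048
\]
if $c_0$ is small. By Markov's inequality, $V^*V\succeq(n\eta/512)I$ with probability at least $3/4$.

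The covariance of $Lv$ is $\eta^4LL^*\tilde T^{-2}\preceq\eta^4\tilde T^{-1}$. Lemma \ref{compare}(c) and (\ref{berg}) give
\[
 \E R^*R\preceq4n\eta^3I,\qquad \E RR^*\preceq Cd\Lambda\eta^3I\preceq Cn\eta^3I .
\]
By (\ref{series}), $\|R\|^2\le Cn\eta^3\log n$ with probability at least $3/4$. The two estimates together prove the theorem.
\end{proof}

\section{Estimates for random coefficients}

From now on $P(\lambda)$ is a random polynomial, and $\eta=n^{-1+\gamma}$ with $\gamma\in(0,1/2)$ fixed. Constants may depend on all fixed parameters. An event holds \emph{with overwhelming probability} if, for each $\ell>0$, it fails with probability at most $n^{-\ell}$ for large $n$. We write $Y\prec Z$ if, for each $\delta>0$, the inequality $|Y|\le n^\delta Z$ holds with overwhelming probability.

For a unit vector $e\in\C^{m+1}$, let $h_s(e)$ and $\tilde h_s(e)$ be formed from $W(e)$ in place of $X$, and put
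\[
 H(e)=\begin{bmatrix}0&W(e)\\W(e)^*&0\end{bmatrix},\qquad
 M(e)=\int_\eta^\infty(H(e)^2+s^2I)^{-1}ds .
\]
The matrix $M$ commutes with $H$ and satisfies
\begin{equation}\label{M}
 c\,(H^2+\eta^2I)^{-1/2}\preceq M\preceq C\,(H^2+\eta^2I)^{-1/2}.
\end{equation}

The entries of $\sqrt n\,W(e)$ are i.i.d.\ and admissible, with moments bounded uniformly in $e$. We use the local law for such matrices \cite{byy}, in the form stated in \cite[Theorem 3.1]{cex} with $z=0$. Let $u(s)$ be the positive root of $u^2+su=1$. Then, uniformly for $s\in[\eta,3]$,
\begin{equation}\label{local}
 |s\,\tau(h_s(e)^{-1})-u(s)|\prec\frac1{ns},\qquad
 \max_i\ s\bigl[(H(e)^2+s^2I)^{-1}\bigr]_{ii}\prec1 .
\end{equation}
The bounds depend on the law of the entries only through its moments.

With overwhelming probability all entries of the $W_j$ have modulus at most $1$. On that event, the quantities estimated in this section are Lipschitz functions of $s$ and of the unit vectors involved, with constants $n^C$. A union bound over a grid of polynomial size therefore makes each estimate simultaneous in these parameters. In particular, (\ref{local}) holds for all $e$ and $s$ at once, and
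\begin{equation}\label{diag}
 \sup_e\max_iM(e)_{ii}\prec1 .
\end{equation}

For orthonormal vectors $e,e'$, define the Hermitian matrices
\[
 \Psi_1=\int M(e(z))\,d\nu(z),\qquad \Psi_2=M(e)^{1/2}H(e')M(e)^{1/2}.
\]
They control (\ref{H3}) and (\ref{H2}), respectively. We estimate them first for Gaussian $\xi$. The following decorrelation bound has a counterpart for the matrices $A-zI$ in \cite{cex}. In our model it follows from a conditioning argument.

\begin{lemma}\label{twopoint}
Let $\xi$ be Gaussian. Simultaneously for all unit vectors $e,e'$ and all $s\in[\eta,3]$,
\[
 \tau\bigl(h_s(e)^{-1/2}h_s(e')^{-1/2}\bigr)\prec\frac1{s+\theta(e,e')},
\]
and the same holds for $\tilde h_s$.
\end{lemma}

\begin{proof}
Fix $e,e'$ and write $\theta=\theta(e,e')$. Then $W(e')=\rho W(e)+\sqrt\theta\,G$, where $\rho$ is a scalar and $G$ is an independent copy of $W(e)$. Condition on $W(e)$, and let $x$ be one of its unit right singular vectors. Put $f=W(e')x$ and $Z=W(e')(I-xx^*)$, which are conditionally independent. For $y\in[\eta,3]$, the Schur complement formula reads
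\[
 \bigl(x^*h_y(e')^{-1}x\bigr)^{-1}=y^2+f^*Bf,\qquad B=y^2(ZZ^*+y^2I)^{-1}\preceq I .
\]
By (\ref{local}), $\tr B\ge y^2\tr\tilde h_y(e')^{-1}\ge ny/4$ with overwhelming probability.

If $g$ is a standard complex Gaussian vector with an arbitrary deterministic shift, then
\[
 \E\exp(-g^*Bg)\le\det(I+B)^{-1}\le\exp(-\tr B/2).
\]
So $g^*Bg\ge\tr B/4$, except with probability $\exp(-\tr B/4)$. It follows that $f^*Bf\ge\theta y/16$ with overwhelming probability, and hence
\[
 x^*h_y(e')^{-1}x\le\frac C{y(y+\theta)} .
\]
A union bound gives this for all $n$ singular vectors $x$ and all dyadic multiples $y$ of $\eta$. By monotonicity it then holds for all $y\ge\eta$, the range $y>3$ being trivial.

Since $h_s^{-1/2}\preceq C\int_s^\infty h_y^{-1}dy$, we obtain $x^*h_s(e')^{-1/2}x\le C\log n/(s+\theta)$. The same integral and (\ref{local}) give $\tau(h_s(e)^{-1/2})\le C\log n$. Computing the trace in the basis of the vectors $x$ proves the bound. For $\tilde h_s$, replace each $W_j$ by $W_j^*$.
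\end{proof}

\begin{lemma}\label{gauss}
Let $\xi$ be Gaussian. For each even $p\ge2$ and each $\delta>0$, and for large $n$,
\[
 \E\tr\Psi_1^p\le n^{1+\delta},\qquad \E\tr\Psi_2^p\le n^{1+\delta}\eta^{-p/2}.
\]
\end{lemma}

\begin{proof}
The matrices $W(e)$ and $W(e')$ in $\Psi_2$ are independent. Given $W(e)$, the off-diagonal block of $\Psi_2$ is a Gaussian series with $\varsigma\le\|M\|\,n^{-1}\tr M\prec1/\eta$. So the second bound follows from (\ref{series}).

For the first bound, fix $s\in[\eta,1]$. For $t\in[1/2,1]$, replace $W_j$ by $\sqrt t\,W_j$ and $s$ by $s_t=s+1-t$. In this proof, $X=X_z$, $h=h_z$ and $\tilde h=\tilde h_z$ refer to these modified data. Put
\[
 Y=\int s_th_z^{-1}d\nu(z),\qquad \phi(t)=\E\tr Y^p .
\]
Index the entries $(W_j)_{il}$ by $\iota=(j,i,l)$, and let $\mathcal L=n^{-1}\sum_\iota\partial_\iota\db_\iota$. The Gaussian density satisfies the heat equation, so $\phi'=\E(\partial_t+\mathcal L)\tr Y^p$, where $\partial_t$ acts through $s_t$. Put $D_\iota=\partial_\iota Y$, so that $\db_\iota Y=D_\iota^*$. In an eigenbasis of $Y$ we use $x^ry^{p-2-r}\le x^{p-2}+y^{p-2}$ for $x,y\ge0$ and $0\le r\le p-2$. This gives
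\begin{equation}\label{ito}
 (\partial_t+\mathcal L)\tr Y^p\le p\tr\bigl(Y^{p-1}(\partial_t+\mathcal L)Y\bigr)
 +\frac{p^2}n\sum_\iota\tr\bigl(Y^{p-2}(D_\iota D_\iota^*+D_\iota^*D_\iota)\bigr).
\end{equation}

Let $J_{il}$ be the matrix units. Then $\partial_\iota h^{-1}=-e_j(z)h^{-1}X^*J_{il}h^{-1}$. Differentiating again and summing, we find
\[
 \mathcal Lh^{-1}=\bigl(\tau(Xh^{-1}X^*)-1\bigr)h^{-2}+\tau(h^{-1})h^{-1}X^*Xh^{-1}
 =\tau(h^{-1})(h^{-1}-2s_t^2h^{-2}).
\]
Therefore, with $u_t=s_t\tau(h^{-1})$,
\[
 (\partial_t+\mathcal L)(s_th^{-1})=(u_t-1)(h^{-1}-2s_t^2h^{-2})\preceq|u_t-1|\,h^{-1}.
\]
By (\ref{local}) and scaling, $|u_t-y|\prec1/(ns_t)$, where $y>0$ solves $ty^2+s_ty=1$. Since $(1-y)(t+ty+s_t)=s$, we have $0\le1-y\le s$. Thus, with overwhelming probability,
\begin{equation}\label{drift}
 (\partial_t+\mathcal L)Y\preceq\Bigl(s+\frac1{\log n}\Bigr)\frac Y{s_t}.
\end{equation}

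For the last term of (\ref{ito}), let $x\in\C^n$. Summing over $\iota$ and using $|e(z)^*e(z')|\le1$, we get
\begin{align*}
 \frac1n\sum_\iota\|D_\iota^*x\|^2&\le\iint s_t^2\,\tau(h_z^{-1}h_{z'}^{-1})\,
   \|X_zh_z^{-1}x\|\,\|X_{z'}h_{z'}^{-1}x\|\,d\nu\,d\nu,\\
 \frac1n\sum_\iota\|D_\iota x\|^2&\le\iint|\tau(X_zh_z^{-1}h_{z'}^{-1}X_{z'}^*)|\,
   \|s_th_z^{-1}x\|\,\|s_th_{z'}^{-1}x\|\,d\nu\,d\nu .
\end{align*}
The first kernel is at most $\tau(h_z^{-1/2}h_{z'}^{-1/2})$. For the second, write $Xh^{-1}=\tilde h^{-1/4}(Xh^{-1/2})h^{-1/4}$, where the middle factor is a contraction. The Cauchy--Schwarz inequality bounds that kernel by the geometric mean of $\tau(h_z^{-1/2}h_{z'}^{-1/2})$ and $\tau(\tilde h_z^{-1/2}\tilde h_{z'}^{-1/2})$. Both $\|Xh^{-1}x\|^2$ and $\|s_th^{-1}x\|^2$ are at most $x^*h^{-1}x$. So Lemma \ref{twopoint}, (\ref{schur}) and the Schur test give, for each $\delta'>0$,
\begin{equation}\label{qv}
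 \frac1n\sum_\iota(D_\iota D_\iota^*+D_\iota^*D_\iota)\preceq n^{\delta'}\frac Y{s_t}
\end{equation}
with overwhelming probability.

The right side of (\ref{ito}) is always at most $n^C$. Hence the exceptional events contribute at most $1$ to its expectation. Insert (\ref{drift}) and (\ref{qv}), and use $n^{\delta'}y^{p-1}\le y^p/\log n+(n^{\delta'}\log n)^p$ for $y\ge0$. We obtain
\[
 \phi'\le\frac C{s_t}\Bigl[\Bigl(s+\frac1{\log n}\Bigr)\phi+n(n^{\delta'}\log n)^p\Bigr]+1 .
\]
Now $s\le s_t$, $\int_{1/2}^1dt/s_t\le\log n$ and $\phi(1/2)\le2^pn$. By Gronwall's inequality, $\phi(1)\le Cn^{1+\delta'p}(\log n)^{p+1}$, uniformly in $s$.

The same bound holds with $\tilde h$ in place of $h$. The two diagonal blocks of $\Psi_1$ are the integrals of these matrices against $ds/s$ over $[\eta,\infty)$, and the range $s>1$ contributes at most $I$. Minkowski's inequality, with $\delta'$ small, completes the proof.
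\end{proof}

We now remove the Gaussian assumption. The point of the argument is that changing one entry alters $M$ by a small \emph{relative} amount.

\begin{lemma}\label{univ}
Let $p\ge2$ be even, and let $\Phi=\tr\Psi^p$ with $\Psi=\Psi_1$ or $\Psi=\Psi_2$. Write $\E_\xi$ and $\E_{\rm G}$ for expectation with entries distributed as $\xi/\sqrt n$ and with Gaussian entries. Then, for large $n$,
\[
 \E_\xi\Phi\le3(\E_{\rm G}\Phi+n).
\]
\end{lemma}

\begin{proof}
Let $g$ be a standard complex Gaussian. For $t\in[0,1]$, give each entry, independently, the law of $\xi/\sqrt n$ with probability $t$ and that of $g/\sqrt n$ otherwise. These mixtures are admissible, so (\ref{diag}) holds uniformly in $t$. Let $\phi(t)=\E\Phi$, and let $\Phi_\iota(x)$ be the value of $\Phi$ when the entry $\iota=(j,i,l)$ is set to $x$. With $\xi$ and $g$ independent of the matrices,
\begin{equation}\label{interp}
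 \phi'(t)=\sum_\iota\E\bigl[\Phi_\iota(\xi/\sqrt n)-\Phi_\iota(g/\sqrt n)\bigr].
\end{equation}
The Taylor polynomial of $\Phi_\iota$ at $0$ of degree three in $x,\bar x$ contributes nothing, because the moments match. We estimate the remainder by analytic continuation.

Put $\delta=\gamma/10$ and $r=n^{-2\delta}$. We work on the event that all entries have modulus at most $r$ and all diagonal entries of all the matrices $M(e)$ are at most $n^\delta$. Replace the entry $\iota$ and its conjugate by independent variables $x,y$ with $|x|,|y|\le r$, and mark the modified objects with a hat. Then
\[
 \hat H(e)=H(e)+U\Gamma U^*,\qquad\|\Gamma\|\le2r,
\]
where $U$ consists of columns $i$ and $n+l$ of $I_{2n}$.

Let $G_s=(H-\ii sI)^{-1}$, so that $M=\int_\eta^\infty(G_s-G_{-s})\,ds/(2\ii s)$. For $|s|\ge\eta$ we have $|G_s|\preceq CM$, and therefore $\|U^*G_sU\|\le\|U^*|G_s|U\|\le Cn^\delta$. The formula
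\[
 \hat G_s=G_s-G_sU(I+\Gamma U^*G_sU)^{-1}\Gamma U^*G_s
\]
shows that $\hat M$ is holomorphic in $(x,y)$. It also shows that, for all vectors $f,f'$,
\begin{equation}\label{stab}
 |f^*(\hat M-M)f'|\le Cr\,|f|_{Z_\iota}|f'|_{Z_\iota},\qquad
 Z_\iota=\int_\eta^\infty(G_s^*UU^*G_s+G_sUU^*G_s^*)\frac{ds}s .
\end{equation}
Next,
\[
 \|U^*G_{\pm s}f\|^2\le\|U^*|G_s|U\|\,f^*|G_s|f\le C\min\{n^\delta,1/s\}\,f^*Mf,
\]
and $\sum_{i,l}UU^*=nI$. Hence, for large $n$,
\begin{equation}\label{Z}
 rZ_\iota\preceq M,\qquad \sum_\iota Z_\iota\preceq C(n/\eta)M .
\end{equation}

For $\Psi_1$ and $\Psi_2$, respectively, define
\begin{align*}
 \Omega_\iota&=r\,\Psi_1^{-1/2}\Bigl(\int Z_\iota\,d\nu\Bigr)\Psi_1^{-1/2},\\
 \Omega_\iota&=\frac r2\bigl(M^{-1/2}Z_\iota M^{-1/2}+M^{1/2}UU^*M^{1/2}\bigr).
\end{align*}
By (\ref{Z}) and $M\preceq\eta^{-1}I$, in both cases
\begin{equation}\label{Omega}
 0\preceq\Omega_\iota\preceq I,\qquad\sum_\iota\Omega_\iota\preceq C(n/\eta)I .
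\end{equation}
The continuation $\hat\Phi$ is $\tr\hat\Psi_1^p$ in the first case and $\tr(\hat H(e')\hat M(e))^p$ in the second. By (\ref{stab}), in both cases
\[
 \hat\Phi=\tr\bigl[(\Psi+\Omega_\iota^{1/2}B_1\Omega_\iota^{1/2})(I+\Omega_\iota^{1/2}B_2\Omega_\iota^{1/2})\bigr]^p,
 \qquad\|B_1\|,\|B_2\|\le C,
\]
with $B_1=0$ in the first case.

Expand this power. After a cyclic permutation, each term other than $\Phi$ is the trace of a nonempty product of factors $B\,\Omega_\iota^{1/2}\Psi^{p_k}\Omega_\iota^{1/2}$, where $B\in\{B_1,B_2\}$, $p_k\ge0$ and $\sum p_k\le p$. Choose $q_k\ge p_k$ with $\sum q_k=p$, and put $A=I+|\Psi|$. Then
\[
 \|\Omega_\iota^{1/2}\Psi^{p_k}\Omega_\iota^{1/2}\|_{S_{p/q_k}}
 \le\|\Omega_\iota^{1/2}A^{q_k}\Omega_\iota^{1/2}\|_{S_{p/q_k}}
 \le\bigl(\tr\Omega_\iota A^p\bigr)^{q_k/p}.
\]
The last step is Jensen's inequality in an eigenbasis of the middle matrix, and it uses $\Omega_\iota\preceq I$. For $q_k=0$ the norm is the spectral norm. H\"older's inequality now gives
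\[
 |\hat\Phi-\Phi|\le C\tr\bigl(\Omega_\iota(I+\Psi^p)\bigr)\qquad(|x|,|y|\le r).
\]
By Cauchy's estimate, the Taylor remainder of $\Phi_\iota(x)$ for $|x|\le r/2$ is at most $C(|x|/r)^4$ times this bound.

The function $\Phi_\iota$ and its derivatives are bounded by a polynomial in $n$, $|x|$ and the moduli of the entries. So the complement of our event, and the values $|x|>r/2$, contribute at most $1$ to (\ref{interp}). Summing the remainders with (\ref{Omega}), we obtain
\[
 |\phi'|\le C\,n^{-2}r^{-4}\,\frac n\eta\,(n+\phi)+1=Cn^{-\gamma/5}(n+\phi)+1\le n+\phi .
\]
Gronwall's inequality finishes the proof.
\end{proof}

\begin{theorem}\label{random}
Let $P(\lambda)$ be a random polynomial, and let $\eta=n^{-1+\gamma}$ with $0<\gamma<1/2$. For each $\delta>0$, conditions (\ref{H1})--(\ref{H3}) hold with $\kappa=n^\delta/\eta$ and $\Lambda=n^\delta$, with overwhelming probability.
\end{theorem}

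\begin{proof}
Condition (\ref{H1}) follows from (\ref{local}). Lemmas \ref{gauss} and \ref{univ}, together with Markov's inequality for large $p$, give $\|\Psi_1\|\prec1$ and $\|\Psi_2\|\prec\eta^{-1/2}$. By the grid argument, the second bound is simultaneous in $e,e'$. Now (\ref{H2}) follows from (\ref{edot}) and (\ref{M}). Finally, (\ref{H3}) follows from $\eta(H^2+\eta^2I)^{-1}\preceq CM$.
\end{proof}

\section{Bounds for $D_w(P,\Sigma)$}

If $\mu\in\sigma(P+\Delta)$ and $\|\Delta_j\|\le tw_j$, then $s_n(P(\mu))\le t\sum w_j|\mu|^j\le Ct\sqrt{K(\mu)}$. Hence
\begin{equation}\label{lower}
 D_w(P,\Sigma)\ge c\,s_n(X(\mu))\qquad\text{for every }\mu\in\Sigma .
\end{equation}
Tao and Vu \cite[Theorem 1.3]{tv} proved the following for a matrix $X$ with i.i.d.\ entries $\chi/\sqrt n$, where $\E\chi=\E\chi^2=0$, $\E|\chi|^2=1$ and a sufficiently high moment is bounded:
\begin{equation}\label{tv}
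 \mathbb P\bigl(n\,s_n(X)\le t\bigr)=1-\exp(-t^2)+O(n^{-c}),
\end{equation}
uniformly in $t>0$. This applies to $X(\mu)$, uniformly in $\mu$. It shows that one eigenvalue already costs at least order $1/n$. Combining this with Sections 3 and 4, we arrive at the main result.

\begin{theorem}\label{main}
Let $P(\lambda)$ be a random polynomial as in Definition \ref{model}, with $m$, the $a_j$ and $\xi$ fixed. Fix $\varepsilon\in(0,1)$ and $r_0>0$. With overwhelming probability, statements (a) and (b) both hold.
\begin{description}
\item[(a)] There is a singular polynomial $Q=P+\Delta$ of degree at most $m$ with
\[
 \max_j\|\Delta_j\|\le n^{-1+\varepsilon}.
\]
For every list of $mn$ complex numbers, there is also a polynomial of degree $m$ within the same distance, with nonsingular leading coefficient, whose eigenvalues are exactly this list, counted with algebraic multiplicity.
\item[(b)] For every list $\mu_1,\dots,\mu_k$ of $k\le n^{1-\varepsilon}$ points in the disc $|z|\le r_0$, there is a constant matrix $\Delta_0$ with $\|\Delta_0\|\le n^{-1+\varepsilon}$ such that $\prod(\lambda-\mu_i)$ divides $\det(P(\lambda)+\Delta_0)$.
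\end{description}
Moreover, fix weights $w$, and let $\Sigma=\Sigma_n$ be a nonempty deterministic set.
\begin{description}
\item[(c)] Suppose that all the weights are positive, or that $\Sigma$ consists of at most $n^{1-\varepsilon}$ points of the disc $|z|\le r_0$. Then, with probability tending to one,
\[
 n^{-1-\varepsilon}\le D_w(P,\Sigma)\le n^{-1+\varepsilon}.
\]
\end{description}
\end{theorem}

\begin{proof}
Take
\[
 \eta=n^{-1+\varepsilon/2},\qquad \kappa=n^{\varepsilon/8}/\eta,\qquad
 \Lambda=n^{\varepsilon/8},\qquad d=\lceil6\kappa\rceil .
\]
By Theorem \ref{random}, conditions (\ref{H1})--(\ref{H3}) hold with overwhelming probability. Since $d\Lambda\le7n^{1-\varepsilon/4}$ and $n\eta=n^{\varepsilon/2}$, the other hypotheses of Theorem \ref{det} hold for large $n$. So there is a choice of $\zeta$ for which $V$ has full column rank and
\[
 \|R\|\|V^\dagger\|\le Cn^{-1+\varepsilon/2}\sqrt{\log n}=o(n^{-1+\varepsilon}).
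\]
Formula (\ref{Delta}) and Lemma \ref{regular} prove (a). In the latter, the leading coefficient is nonsingular because its determinant is the coefficient of $\lambda^{mn}$.

For large $n$ we have $n^{1-\varepsilon}\le c_1d$. So Lemma \ref{reduce} and formula (\ref{Delta0}) prove (b). The same perturbations give the upper bound in (c), since the fixed weights only contribute a constant factor. The lower bound follows from (\ref{lower}) and (\ref{tv}).
\end{proof}

\begin{remark}
Given the matrices $E_j$, which do not depend on $P$, the perturbations (\ref{Delta}) and (\ref{Delta0}) are computed in polynomially many arithmetic operations. The main step is one linear system of order $n(d+1)$. On the event of Theorem \ref{random}, each trial succeeds with probability at least $1/2$, and success can be checked. The passage to a regular polynomial in Lemma \ref{regular} is only an existence argument. In (b) the leading coefficient is unchanged, and by (\ref{tv}) it is nonsingular with probability tending to one.
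\end{remark}

\begin{remark}
The theorem determines the exponent of $n$, but not the factor $n^{o(1)}$. It does not cover real entries, monic polynomials, or degrees that grow with $n$. Also, our matrix $V$ is not the one built from a singular vector in \cite{klpk}, and we make no claim about the rank of that matrix.
\end{remark}

\section{Examples}

The two examples below are analytical. The first contrasts Theorem \ref{main} with the classical way of making a polynomial singular.

\begin{example}
Let $P(\lambda)$ be quadratic, with independent entries chosen uniformly from the four numbers $(\pm1\pm\ii)/\sqrt{2n}$. Then $\|A_j\|\ge1$. With overwhelming probability, relative perturbations of size $n^{-1+\varepsilon}$ make $P(\lambda)$ singular. Perturbations of the same size can turn its determinant into a nonzero constant multiple of $(\lambda-1)^{2n}$.

By contrast, consider giving the three coefficients a common null vector, as in \cite{bhm}. The least singular value of the stacked $3n\times n$ coefficient matrix tends to $\sqrt3-1$ \cite{by}. So this construction needs $\max_j\|\Delta_j\|\ge1-1/\sqrt3-o(1)$.
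\end{example}

The second example shows that several eigenvalues can cost far more than each one separately when the polynomial is not random.

\begin{example}
Let $P(\lambda)=\lambda I-\operatorname{diag}(0,1,\dots,1)$ with $n\ge2$, let $w=\{1,0\}$, and let $0<t<1/2$. Then $D_w(P,\{0\})=0$ and $D_w(P,\{t\})=t$. No perturbation of norm less than $1/2$ creates an eigenvalue on the circle $|z|=1/2$. By continuity, exactly one eigenvalue stays inside it. Hence $D_w(P,\{0,t\})\ge1/2$, however small $t$ is.
\end{example}

\end{document}
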